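\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Stable Tables by Inclusion--Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Each of $n$ people at a round table prefers their left or right neighbor, independently and with equal probability, and conversations form a stable matching. Peng found the exact probability that a given person is left out. We give a short, self-contained proof of his formula. Expanding a one-step recursion shows that the probability is
$$\sum_{k=1}^{n-1}(k-1)\left(-\frac12\right)^k=\frac19-\left(-\frac12\right)^n\left(\frac{2n}{3}-\frac89\right),$$
plus, for odd $n$, the term $2/(n2^n)$ that his convention assigns to the two configurations with no stable matching. One calculation covers odd and even tables, and it needs no explicit description of the matching. We also recover his formula for the probability that nobody is left out.
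\end{abstract}

\section{Introduction}

A dinner guest whose two neighbors have both turned away has nobody to talk to. \citet{peng} asked how often this happens when every guest picks a favorite neighbor by tossing a fair coin, and conversations settle into a stable matching. The matching exists and is unique unless all the coins agree. If they do agree, then everyone talks at an even table, and by convention one uniformly random guest is left out at an odd table. The purpose of this note is to give a simpler proof of Peng's answer.

\begin{theorem}[Peng]\label{thm1}
In this model, for every $n\ge1$, a given person is unmatched with probability
\[
f(n)=\begin{cases}
\dfrac19+\left(\dfrac12\right)^n\left(\dfrac{2n}{3}-\dfrac89+\dfrac2n\right)&\text{if $n$ is odd,}\\[3ex]
\dfrac19-\left(\dfrac12\right)^n\left(\dfrac{2n}{3}-\dfrac89\right)&\text{if $n$ is even.}
\end{cases}
\]
\end{theorem}

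Here is the idea. Your left neighbor is unavailable if they prefer to look left, unless the next person also does, unless the one after that also does, and so on. This is an alternating sum, and there is another one on your right. You are alone when both neighbors are unavailable, so we multiply the two sums. Each term of the product asks that the nearest $a$ people on your left and the nearest $b$ people on your right all look away from you. If the two groups are disjoint, this has probability $2^{-a-b}$. If they overlap at the far side of the table, someone must look both ways, and the term is zero. The only effect of the table being round is therefore to cut off the series
\[
\left(\frac12-\frac14+\frac18-\cdots\right)^2=\frac19
\]
at $a+b<n$.

We also include a short proof of Peng's second result.

\begin{theorem}[Peng]\label{thm2}
In the same model, for even $n$, nobody is unmatched with probability
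\[
g(n)=\frac{3^{n/2}-1}{2^{n-1}}.
\]
\end{theorem}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes notation. The whole proof of Theorem~\ref{thm1} is in Sections~\ref{sec:analysis} and~\ref{sec:unmatched}, and it uses no outside result. Section~\ref{sec:everybody} proves Theorem~\ref{thm2}. Section~\ref{sec:random} applies the same expansion to randomized greedy matching, and Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

The model and both theorems are due to \citet{peng}, whose proof is the only earlier one we know. He characterizes stability by three conditions, cuts the table at the pairs who prefer each other, and divides each remaining stretch into three zones to determine the matching. A check of each zone shows that a person is unmatched exactly when two distances are even: the distance leftward to someone who prefers right, and the distance rightward to someone who prefers left. He then evaluates a double sum over the exact values of these distances. Odd tables need a further calculation, since there the two searches can overlap. Our proof needs no zones, no parity criterion, and no correction for overlaps. The explanation of $1/9$ as $(1/3)^2$ already appears as intuition in Peng's introduction, and our argument makes it exact for finite $n$.

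The tools we use are familiar. Lemma~\ref{lem:local} is the degree-two case of a known recursion for whether a neighbor is available. Versions on trees appear in \citet{hmp} and \citet{aasy}, and \citet[Appendix A.2]{ah} write it as a product identity for finite two-sided markets. On a tree, different branches are independent. On a cycle the two sides are dependent, which we handle by multiplying their expansions before taking expectations. Proposition~\ref{prop:stable}, whose statement is Peng's, is proved here by the standard device of removing two people who rank each other first; see \citet{eeckhout} and \citet{clark}.

The closest calculation in another model is by \citet{gerin}, who studies the random sequential pairing of \citet{flory}. On the infinite line, he uses a parity criterion and the independence of the two sides to obtain the vacancy probability $e^{-2}$ as the square of an alternating series. Conway's napkin problem, in which a diner can lose the napkins on both sides, is a similar question about round tables \citep{cp,eriksen}.

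\section{Model}\label{sec:model}

We use Peng's definitions. A lone person is unmatched and two people always talk, so $f(1)=1$, $f(2)=0$ and $g(2)=1$, as the theorems assert. From now on, $n\ge3$.

\paragraph{Matchings.}
The people are the integers modulo $n$, with $i-1$ to the left of $i$ and $i+1$ to the right. A \textit{matching} is a set of disjoint pairs of neighbors. A person in no pair is \textit{unmatched}, and a matching with no such person is \textit{perfect}.

\paragraph{Preferences.}
A cyclic string $\pi\in\{L,R\}^n$ records each person's first choice. The other neighbor comes second, and being unmatched comes last. Let $\ell_i$ and $r_i$ be the indicators of $\pi_i=L$ and $\pi_i=R$, so that $\ell_ir_i=0$. Two neighbors who are each other's first choice, that is, an occurrence of $RL$, form a \textit{natural pair}. The two constant strings are \textit{irregular} and all others are \textit{regular}. A string contains a natural pair exactly when it is regular.

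\paragraph{Stability.}
Two neighbors \textit{block} a matching if they are not paired and each would rather be with the other than stay as they are. A matching is \textit{stable} if no two neighbors block it \citep{gs}.

\section{Analysis of stable matchings}\label{sec:analysis}

Given a matching, we record who gets their first choice. Let $x_i$ be the indicator that $i$ prefers $i-1$ and is matched to $i-1$. Let $y_i$ be the indicator that $i$ prefers $i+1$ and is matched to $i+1$.

\begin{lemma}\label{lem:local}
In a stable matching, for every person $i$:
\begin{enumerate}
\item[(i)] $i$ is unmatched if and only if $x_{i-1}y_{i+1}=1$;
\item[(ii)] $x_i=\ell_i(1-x_{i-1})$ and $y_i=r_i(1-y_{i+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_{i-1}=1$, then $i-1$ is matched to someone other than $i$. If $x_{i-1}=0$, then $i-1$ is matched to $i$ or would rather be. The same holds for $y_{i+1}$ and $i+1$.

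(i) If both indicators are $1$, both neighbors are taken, so $i$ is unmatched. If one is $0$ and $i$ were unmatched, then $i$ and that neighbor would block.

(ii) If $\ell_i=0$ or $x_{i-1}=1$, then $x_i=0$. Otherwise $i$ and $i-1$ must be paired, or they would block, so $x_i=1$. The second identity is the mirror image.
\end{proof}

The next proposition shows that the question is well posed.

\begin{proposition}\label{prop:stable}
A regular string has exactly one stable matching. For an irregular string, the stable matchings are the perfect matchings, so there are two if $n$ is even and none if $n$ is odd.
\end{proposition}

\begin{proof}
Suppose two neighbors are each other's first choice among the people present. Every stable matching pairs them, and once they are paired neither can block with anyone. Sending them home therefore preserves the number of stable matchings. A regular table has such a pair. After it leaves, the people present sit in rows bounded by empty seats. In a row of two or more, each end person has just one neighbor, so the first choices now read $R\cdots L$ and again contain $RL$. We can thus continue until no two people present are neighbors. Then the empty matching is the only matching, and it is stable.

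By Lemma~\ref{lem:local}(i), an unmatched person in a stable matching sits between an $L$ and an $R$. So every stable matching of an irregular string is perfect. Conversely, only a natural pair can block a perfect matching, and an irregular string has none.
\end{proof}

\section{Probability of being unmatched}\label{sec:unmatched}

Draw $\pi$ uniformly at random. By symmetry, we may take the given person to be $0$. Let $U$ be the indicator that $\pi$ is regular and its stable matching leaves $0$ unmatched. For each of the two irregular strings, $0$ is matched if $n$ is even, and by Peng's convention is unmatched with probability $1/n$ if $n$ is odd. Hence
\begin{equation}\label{eq:def}
f(n)=\mathbb{E}[U]+\frac{2}{n2^n}\,\mathbf{1}[n\text{ odd}].
\end{equation}

\paragraph{Proof of Theorem~\ref{thm1}.}
Let $\pi$ be regular. Substituting Lemma~\ref{lem:local}(ii) into itself gives
\[
x_{-1}=\sum_{a=1}^{n-1}(-1)^{a-1}\ell_{-1}\cdots\ell_{-a},
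\qquad
y_{1}=\sum_{b=1}^{n-1}(-1)^{b-1}r_{1}\cdots r_{b}.
\]
Indeed, the remainders after $n$ substitutions are multiples of $\ell_{-1}\cdots\ell_{-n}$ and $r_1\cdots r_n$, which vanish because $\pi$ is regular. By Lemma~\ref{lem:local}(i), $U$ is the product of these two sums. If $a+b\ge n$, the sets $\{-1,\dots,-a\}$ and $\{1,\dots,b\}$ intersect, as both lie among the $n-1$ people other than $0$. The corresponding term then has a factor $\ell_jr_j=0$. Therefore
\begin{equation}\label{eq:key}
U=\sum_{\substack{a,b\ge1\\ a+b<n}}(-1)^{a+b}\,\ell_{-1}\cdots\ell_{-a}\;r_1\cdots r_b .
\end{equation}
This also holds for irregular $\pi$, where both sides are zero.

A term with $a+b=k$ involves $k$ different people, so it has expectation $(-1/2)^k$. There are $k-1$ such terms, and so
\begin{equation}\label{eq:sum}
\mathbb{E}[U]=\sum_{k=1}^{n-1}(k-1)\left(-\frac12\right)^k=\frac19-\left(-\frac12\right)^n\left(\frac{2n}{3}-\frac89\right).
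\end{equation}
For the last equality, put $T_k=(-\frac12)^k(\frac{2k}{3}-\frac89)$. Then $T_k-T_{k+1}=(k-1)(-\frac12)^k$ and $T_1=\frac19$, so the sum telescopes. Substituting \eqref{eq:sum} into \eqref{eq:def} gives both cases of the theorem. \qed

\section{Probability everybody is matched}\label{sec:everybody}

Let $n$ be even. By Proposition~\ref{prop:stable}, everyone is matched exactly when at least one of the two perfect matchings is stable, and $g(n)$ is the probability of this event. The count below is essentially Peng's, but we reach it without his description of the stable matching.

\paragraph{Proof of Theorem~\ref{thm2}.}
A perfect matching is blocked precisely by the natural pairs it omits. It is therefore stable exactly when none of the $n/2$ disjoint pairs of the other perfect matching reads $RL$, which has probability $(3/4)^{n/2}$. Both perfect matchings are stable exactly when there is no natural pair, which has probability $2/2^n$. Thus
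\[
g(n)=2\left(\frac34\right)^{n/2}-\frac{2}{2^n}=\frac{3^{n/2}-1}{2^{n-1}},
\]
as claimed. \qed

\section{Comparison to random matching}\label{sec:random}

Peng contrasts $1/9$ with the limit $e^{-2}$ for randomized greedy matching \citep{df}, which he takes from \citet{flory}. Since \eqref{eq:key} holds for each individual string, it yields this limit too, by a finite version of the calculation in \citet{gerin}.

In greedy matching, the $n$ pairs of neighbors arrive in uniformly random order, and a pair is accepted if both its members are free. Let each person prefer the earlier of their two pairs. These preferences are regular, because the first pair to arrive is natural. The greedy matching is stable, because every rejected pair has a member matched in an earlier pair. So \eqref{eq:key} applies.

The product $\ell_{-1}\cdots\ell_{-a}\,r_1\cdots r_b$ is now $1$ when arrival times decrease, moving away from $0$, along the nearest $a+1$ pairs on the left and the nearest $b+1$ pairs on the right. For $a+b\le n-2$ these two lists have no pair in common, and the probability is $1/((a+1)!\,(b+1)!)$. For $a+b=n-1$ they share only their last pair, which must be the first of all $n$ to arrive, and the probability is $1/(n\,a!\,b!)$. The latter probabilities total at most $2^{n-1}/n!$. Hence the probability that $0$ is unmatched tends to
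\[
\left(\sum_{a\ge1}\frac{(-1)^a}{(a+1)!}\right)^2=e^{-2}.
\]

\section{Conclusion}\label{sec:conclusion}

Apart from the convention for irregular strings, Peng's formula is a partial sum of the series $\sum_{k\ge1}(k-1)(-1/2)^k=1/9$. The identity \eqref{eq:key} behind it does not depend on how preferences are drawn. For example, suppose that people independently prefer left with a fixed probability $p\in(0,1)$ and right with probability $q=1-p$. Then $\mathbb{E}[U]$ is the sum of $(-p)^a(-q)^b$ over the same range of $a$ and $b$. It tends to $pq/((1+p)(1+q))=pq/(2+pq)$, which is largest for the fair coin.

\end{document}
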